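# Finding the Longest Path at the Optimal Margin Using Game-Theoretic Learning

Claude

*Autonomous unpublished manuscript*

Measurement-based timing analysis tries to locate the longest path of a program from end-to-end measurements. Seshia and Rakhlin modeled this task as a game in which the environment picks edge weights adversarially and then adds a path-dependent perturbation of mean at most $\mu$. For a program with $b$ basis paths, their algorithm finds a path that is longest by a margin $\rho>(4b+2)\mu$, using a number of tests cubic in $b$. Later work on misspecified linear models lowers the margin to order $\sqrt b\,\mu$, which is essentially the limit for general linear models. We show that for paths the margin $\rho>2\mu$ suffices, with a number of tests nearly linear in $b$. The threshold $2\mu$ is optimal on every graph with more than one path. The number of tests is optimal in the worst case, and a second algorithm is optimal on each individual graph of bounded treewidth, in both cases up to logarithmic factors. We also determine how much adaptivity the improvement needs: with polynomially many tests chosen in $r$ batches, the best margin is $b^{1/(2r)}\mu$, up to a logarithmic factor.

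## 1. INTRODUCTION

An embedded controller must meet its deadlines on the platform where it is deployed. Since caches and pipelines are hard to model, it is attractive to learn the timing of a program by running it. Only a small fraction of the program's paths can be run, however, and the time of a path is only approximately the sum of the times of its basic blocks.

Seshia and Rakhlin [2012] captured both difficulties in a weight-perturbation model. Their algorithm GAMETIME measures $b$ fixed *basis paths* and extrapolates linearly to the rest. Their main theorem (Theorem 4.4) assumes that one path $x^*$ is longer than all others by a margin $\rho$ in every round. If $\rho>(4b+2)\mu$, where $\mu$ bounds the mean perturbation, then GAMETIME returns $x^*$ with probability $1-\delta$. This condition becomes severe for large programs. Their largest benchmark has $b=183$, for which it reads $\rho>734\mu$.

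In this paper, we remove the dependence of the margin on the program. Let $M$ bound the measured lengths, let $\gamma=\rho-2\mu$, and let $W\le b$ be the number of paths needed for branch coverage. Our contributions are the following:

- *The optimal margin:* Whenever $\rho>2\mu$, we find $x^*$ with $O(bM^2\gamma^{-2}\ln(b/\delta))$ tests (Theorem 4.3). Like GAMETIME, the algorithm needs test inputs for at most $b$ distinct paths.
- *Fewer tests for structured programs:* On graphs of bounded treewidth, the leading factor $b$ can be replaced by $W\ln b$, which may be exponentially smaller (Theorem 4.5).
- *Matching lower bounds:* On every graph with at least two paths, once $M/\rho$ is large enough, $\Omega(WM^2\gamma^{-2}\ln(1/\delta))$ tests are necessary, and no number of tests suffices if $\rho\le2\mu$ (Theorem 5.1).
- *The price of limited adaptivity:* If tests are chosen in $r$ batches, the margin $8\lceil b^{1/(2r)}\rceil\mu$ suffices (Theorem 4.7). With polynomially many tests, the margin $\Omega(b^{1/(2r)}\mu/\ln b)$ is necessary (Theorem 5.2).

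| Method | Margin required | Order of the number of tests |
|---|---|---|
| GAMETIME | $\rho>(4b+2)\mu$ | at least $b^2M^2(b+\ln\frac1\delta)/(\rho-(4b+2)\mu)^2$ |
| Optimal design (Sec. 2.2) | $\rho\gtrsim\sqrt b\,\mu$ | $bM^2\ln(\lvert\mathcal P\rvert/\delta)/\rho^2$ |
| Theorem 4.3 | $\rho>2\mu$ | $bM^2\ln(b/\delta)/\gamma^2$ |
| Theorem 4.5 (bounded treewidth) | $\rho>2\mu$ | $WM^2\ln b\,\ln(b/\delta)/\gamma^2$ |

Table I. **Guarantees for finding the longest path.** Here $\mathcal P$ is the set of paths, and $\ln|\mathcal P|$ can be of order $b$.

Section 2 reviews earlier work, and Section 3 states the model and the main idea. Section 4 gives the algorithms, Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2. BACKGROUND AND RELATED WORK

### 2.1 Estimating Execution Time

GAMETIME takes its basis paths from a barycentric spanner [Awerbuch and Kleinberg 2004]. Bundala and Seshia [2015] improve its accuracy by measuring additional paths. Their error bound is $2k\mu$, where $k\ge1$ is computed from the measured set, and they show that $k=1$ only if every path is measured. Both methods choose their paths before seeing any measurement. Theorem 5.2 shows that any such method with polynomially many tests needs a margin of nearly $\sqrt b\,\mu$.

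### 2.2 Learning Theory

The game is a misspecified linear bandit problem of dimension $b$. Lattimore et al. [2020] use optimal experimental design to limit the effect of misspecification to $O(\sqrt b\,\mu)$. For general action sets, this loss is unavoidable up to logarithmic factors unless superpolynomially many tests are made, even under a margin assumption [Du et al. 2020a; Lattimore et al. 2020; Zhang et al. 2023].

Best-arm identification with changing weights was studied by Abbasi-Yadkori et al. [2018] and, for linear models, by Xiong et al. [2024]. The second row of Table I combines the test count of Xiong et al. with the margin just described. Maynard-Zhang et al. [2026] sharpen this count by comparing only adjacent vertices of the action polytope. These three papers need a margin only on average over time, but they allow no misspecification. Zierahn et al. [2026] treat unstructured arms under a common adversarial shift.

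Our first algorithm is a backward induction, in the spirit of policy search by dynamic programming [Bagnell et al. 2003]. Du et al. [2020b] use a gap to keep errors from accumulating in such a recursion, while still paying the square root of a dimension. Cohen-Addad et al. [2025] compute shortest paths from exact comparisons of complete walks under fixed weights. The estimator in Lemma 4.6 is a variant of that of Maiti et al. [2025]. Path covers appear in the sample complexity bounds of Tirinzoni et al. [2022], who observe each edge separately.

### 2.3 Miscellaneous

Control-flow graphs of structured programs have bounded treewidth [Thorup 1998]. The decomposition of $x^*$ in Theorem 4.7 resembles the restoration lemma of Afek et al. [2002]. Our lower bounds use the standard change of measure for bandits [Kaufmann et al. 2016] and the idea of revealing one hidden layer per batch [Balkanski and Singer 2018]. We also use the theorem of Dilworth [1950]: a finite partial order whose largest antichain has $J$ elements can be partitioned into $J$ chains.

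## 3. THEORETICAL FORMULATION AND OVERVIEW

### 3.1 Theoretical Formulation

Let $G$ be a directed acyclic graph with source $u$, sink $v$, $n$ vertices and $m$ edges. Parallel edges are allowed. A *path* runs from $u$ to $v$, and a *segment* is a directed path between any two vertices. Every vertex and edge lies on a path. We identify paths with their incidence vectors, which form a set $\mathcal P\subseteq\{0,1\}^m$. We write $x[z,z']$ for the segment of $x$ from $z$ to $z'$, and $w(\sigma)$ for the total weight of a segment $\sigma$.

The dimension of the span of $\mathcal P$ is $b=m-n+2$ [McCabe 1976], and we assume $b\ge2$. Merging the two edges at a vertex of in-degree and out-degree one does not change the game. After all such merges, $2m\ge3(n-2)+2$, so we may assume $m\le3b$ and $n\le2b$. Let $W$ be the least number of paths that cover all edges. A basis covers all edges, so $2\le W\le b$.

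In round $t$, the environment picks nonnegative edge weights $w_t$, which may depend on all earlier rounds. Concurrently, the player picks $x_t\in\mathcal P$. The environment then draws a perturbation $\pi_t$ from a distribution that may depend on $x_t$, and the player observes only $\ell_t=x_t^{\mathsf T}(w_t+\pi_t)$.

Let $\mathbb E_t$ denote expectation given $w_t$ and the first $t-1$ rounds. We assume that, whichever path is chosen,

$$0\le\ell_t\le M,\qquad \bigl|\,\mathbb E_t[\ell_t\mid\text{the player's choices in round }t]-w_t(x_t)\bigr|\le\mu. \tag{1}$$

Our $\mu$ is the $\mu_{\max}$ of Seshia and Rakhlin, and the following is their Assumption 4.1.

**ASSUMPTION 3.1.** *There are a fixed path $x^*$ and a known $\rho>0$ such that $w_t(x^*)-w_t(x)>\rho$ for all paths $x\ne x^*$ and all $t$.*

The player knows $G$, $M$, $\mu$ and $\rho$, and must output $x^*$ after at most $\tau$ tests. Put $\gamma=\rho-2\mu$. Applying (1) to $x^*$ and to any other path shows that $\gamma<M$.

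Two points matter for the comparison with GAMETIME.

First, our $M$ bounds the length of every path, as is usual in the bandit literature. Seshia and Rakhlin assume a bound $M_0$ on the basis paths only, together with $\|\pi_t\|_1\le N$. Since the basis covers all edges, one may then take $M=b(M_0+\mu)+N$. Even with this crude value, the test count of Theorem 4.3 is at most $O(\ln(b/\delta))$ times theirs, and the improvement in the margin is unaffected.

Second, as in their theoretical formulation, every path of $G$ can be tested. Our algorithms rely on this. We do not treat the infeasible paths that their implementation also handles.

### 3.2 Overview of Our Approach

Consider $k$ conditionals in sequence, so that $b=k+1$ and $W=2$. Let $y_0$ take every left branch, and let $y_i$ differ from $y_0$ only at the $i$th conditional. The path taking every right branch equals $y_1+\dots+y_k-(k-1)y_0$. Extrapolating its length from this basis can therefore be off by $(2k-1)\mu$.

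We avoid adding up estimates. The difference between the mean lengths of $y_k$ and $y_0$ is off by at most $2\mu$, and the margin forces the two branches of the last conditional to differ by more than $\rho$. Enough repetitions thus identify the correct branch exactly. We keep this decision and discard the measurements, so no error is carried forward.

In a general graph, decisions made away from $x^*$ may be wrong, but they do no harm. Decisions in different parts of the program can also share the same tests, which is how $W$ comes to replace $b$.

## 4. ALGORITHMS AND THEORETICAL RESULTS

### 4.1 Comparing Segments

We first record that segments of $x^*$ inherit its margin.

**LEMMA 4.1.** *Under Assumption 3.1, let $\sigma$ be a segment of $x^*$ and let $\sigma'\ne\sigma$ have the same endpoints. Then $w_t(\sigma)-w_t(\sigma')>\rho$ for all $t$. If $q\ge1$ edge-disjoint segments of $x^*$ are replaced in this way, the result is a path $y$ with $w_t(x^*)-w_t(y)>q\rho$.*

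PROOF. Every directed walk in an acyclic graph is simple. Hence one replacement produces a path other than $x^*$, and Assumption 3.1 gives the first claim. Several replacements also produce a path, and their losses add. □

A *contest* is a nonempty set of nonempty segments with a common start and a common end. Write $C\prec C'$ if the start of $C'$ is reachable from the end of $C$, where every vertex is reachable from itself. This is a strict partial order. The contests of a chain can be placed along one path, which is what Algorithm 1 does.

---

**Algorithm 1** Running a family of contests

1. Input: $T_0\in\mathbb N$, and contests of size at most $K$, partitioned into $J$ chains.
2. For each chain, fix segments that connect $u$, its successive contests, and $v$. Set all scores to zero.
3. Repeat for $JKT_0$ rounds:
   - Pick a chain uniformly at random. Independently pick a uniform member of each of its contests.
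   - Test the resulting path, and add $\ell_t-M/2$ to the score of each member picked.
4. In each contest, declare a member of highest score the *winner*.

---

**LEMMA 4.2.** *Let $\gamma>0$. Suppose members $\sigma,\sigma'$ of a contest $C$ satisfy $w_t(\sigma)-w_t(\sigma')>\rho$ for all $t$. Given any history before the call to Algorithm 1, the probability that $\sigma'$ scores at least as high as $\sigma$ is at most $\exp(-T_0\gamma^2/(2M^2))$.*

PROOF. In each round, each member of $C$ is picked with probability $p=1/(J|C|)\ge1/(JK)$. The difference of the two scores is the sum of

$$X_t=(\ell_t-M/2)\bigl(\mathbf 1[\sigma\text{ is picked}]-\mathbf 1[\sigma'\text{ is picked}]\bigr).$$

Given the chain, the rest of the tested path is independent of the choice in $C$. Its expected weight is therefore the same in both cases and cancels. By (1),

$$\mathbb E_tX_t\ge p\bigl(w_t(\sigma)-w_t(\sigma')-2\mu\bigr)\ge p\gamma .$$

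Also $|X_t|\le M/2$, and $X_t\ne0$ with probability at most $2p$. Thus $\mathbb E_tX_t^2\le pM^2/2$ and $p\gamma\le pM$. Lemma A.1 (see the Appendix), with $\eta=p\gamma$ and $T=JKT_0$, gives

$$\Pr\Bigl(\sum_tX_t\le0\Bigr)\le\exp\Bigl(-\frac{Tp\gamma^2}{2M^2}\Bigr)\le\exp\Bigl(-\frac{T_0\gamma^2}{2M^2}\Bigr).\qquad\square$$

### 4.2 Analysis for General Graphs

Our main algorithm holds one contest at each branching vertex, working back from the sink.

---

**Algorithm 2** Finding the longest path

1. Input: $T_0\in\mathbb N$.
2. Fix a spanning tree directed away from $u$, and let $P_z$ be its segment from $u$ to $z$. Let $Q_v$ be empty.
3. For each vertex $z\ne v$, in reverse topological order:
   - Form $C_z=\{eQ_{z'}: e\text{ is an edge from }z\text{ to some }z'\}$.
   - If $|C_z|=1$, let $Q_z$ be its member.
   - Otherwise run Algorithm 1 on $C_z$ alone, with $J=1$, $K=|C_z|$ and connecting segment $P_z$. Let $Q_z$ be the winner.
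4. Output $Q_u$.

---

**Theorem 4.3.** *Suppose Assumption 3.1 holds with $\rho>2\mu$. For $\delta\in(0,1)$, let*

$$T_0=\left\lceil\frac{2M^2\ln(b/\delta)}{(\rho-2\mu)^2}\right\rceil .$$

*Then Algorithm 2 outputs $x^*$ with probability at least $1-\delta$. It makes at most $2(b-1)T_0$ tests, on at most $b$ distinct paths.*

PROOF. Let $d_z=|C_z|$ be the out-degree of $z$. Then

$$\sum_{z\ne v}(d_z-1)=m-(n-1)=b-1.$$

A vertex with $d_z\ge2$ uses $d_zT_0\le2(d_z-1)T_0$ tests. This gives the bound on the number of tests.

Call a vertex $z\ne v$ of $x^*$ *bad* if $x^*[z,v]\in C_z$ but $Q_z\ne x^*[z,v]$. By Lemmas 4.1 and 4.2, $z$ is bad with probability at most $(d_z-1)\delta/b$. So with probability at least $1-\delta$, no vertex is bad.

In that event, we claim that $Q_z=x^*[z,v]$ for every $z$ on $x^*$. This holds at $v$. If it holds at the successor of $z$ on $x^*$, then $x^*[z,v]\in C_z$, and so it holds at $z$. Hence $Q_u=x^*$.

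It remains to count distinct paths. Each tested path has the form $y_e=P_zeQ_{z'}$ for an edge $e$ from $z$ to $z'$. If $e$ is a tree edge, then $y_e=P_{z'}Q_{z'}$. This is $P_v$ when $z'=v$, and otherwise it is $y_{e'}$ for the first edge $e'$ of $Q_{z'}$. Repeating the argument, every $y_e$ equals $P_v$ or $y_{e''}$ for a non-tree edge $e''$. There are $b-1$ non-tree edges. □

The margin assumption can be relaxed to allow a few close competitors.

**COROLLARY 4.4.** *Suppose $\rho>2\mu$, and the inequality of Assumption 3.1 holds for all $x$ outside a fixed, unknown set $S\ni x^*$ with $|S|\le k$. Let $T_0=\lceil2M^2\gamma^{-2}\ln(2kb/\delta)\rceil$. With at most $2k(b-1)T_0$ tests, one can output at most $k$ paths that include $x^*$ with probability at least $1-\delta$.*

PROOF. Modify Algorithm 2 to retain the $k$ highest-scoring members of $C_z$, or all members without testing if $|C_z|\le k$. Form $C_z$ from all segments retained at the successors of $z$. Then $|C_z|\le kd_z$, so the contests that are run have total size at most $2k(b-1)$.

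Suppose $z$ lies on $x^*$ and $x^*[z,v]\in C_z$. At most $k-1$ other members $\sigma'$ satisfy $x^*[u,z]\sigma'\in S$, and Lemma 4.2 applies to all the rest. By a union bound, with probability at least $1-\delta$ the segment $x^*[z,v]$ is retained at every such $z$. The induction is then as before. □

### 4.3 Analysis for Structured Programs

We now let many contests share each test. A *tree decomposition* of $G$ is a tree whose nodes $a$ carry vertex sets $B_a$, called bags. The two ends of each edge must share a bag, and the bags containing any one vertex must form a subtree. The treewidth is the least possible maximum bag size, minus one.

Bodlaender [1989] proved that an $n$-vertex graph of treewidth $\omega$ has a rooted binary tree decomposition of depth $O(\ln n)$ with bags of size at most $3\omega+3$.

**Theorem 4.5.** *Suppose $G$ has treewidth $\omega$ and Assumption 3.1 holds with $\rho>2\mu$. Then $x^*$ can be found with probability at least $1-\delta$ using*

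$$2^{O(\omega)}\,\frac{WM^2\ln b\,\ln(b/\delta)}{(\rho-2\mu)^2}$$

*tests.*

PROOF. Subdivide every edge once to remove parallel edges. This leaves $W$ unchanged and gives at most $5b$ vertices and treewidth at most $\max(\omega,2)$. Take Bodlaender's decomposition and add $u$ and $v$ to every bag. It has depth $O(\ln b)$, hence $b^{O(1)}$ nodes, and its bags have size at most $h=O(\omega)$.

Assign each edge to one node whose bag contains both of its ends. Let $E_a$ be the set of edges assigned to $a$ or its descendants.

*The contests.* We process the nodes by depth, deepest first. The *pieces* at $a$ are the edges assigned to $a$ and the winners of the contests at its children. For distinct $z,z'\in B_a$, let $C(a,z,z')$ consist of all segments from $z$ to $z'$ that are concatenations of pieces. Empty sets are omitted. All these segments lie in $E_a$.

The pieces have their endpoints among at most $3h$ vertices. Each ordered pair of vertices is joined by at most three pieces: an edge and one winner from each child. A concatenation visits its vertices in topological order. It is therefore determined by stating, for each of the $3h$ vertices, whether a piece ends there and which of the three kinds it is. So each contest has size at most $K=4^{3h}$.

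*The number of chains.* Consider an antichain of contests at nodes of equal depth. Let $U$ be the set of vertices from which the start of one of these contests is reachable. No edge enters $U$, so a path contains at most one edge leaving $U$. Hence at most $W$ edges leave $U$.

Each contest in the antichain starts in $U$. By incomparability and acyclicity, it ends outside $U$. Its node $a$ therefore has an edge of $E_a$ leaving $U$. The sets $E_a$ at equal depth are disjoint, and each node has at most $h^2$ contests. Thus the antichain has at most $h^2W$ elements.

By Dilworth's theorem, one call to Algorithm 1 with $J\le h^2W$ handles all contests at one depth. Let $A=2^{O(\omega)}b^{O(1)}$ bound the total size of all contests, and take $T_0=\lceil2M^2\gamma^{-2}\ln(A/\delta)\rceil$. The $O(\ln b)$ calls use the stated number of tests. By Lemmas 4.1 and 4.2, with probability at least $1-\delta$, every contest that contains a segment of $x^*$ is won by that segment.

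*Correctness.* In this event, we show by induction that every nonempty segment $x^*[z,z']\subseteq E_a$ with $z,z'\in B_a$ belongs to $C(a,z,z')$, and hence wins it. Cut the segment into single edges assigned to $a$ and maximal runs of edges from a single $E_{a'}$, where $a'$ is a child of $a$.

An endpoint of such a run lies in a bag of the subtree rooted at $a'$. It also lies in a bag outside that subtree, because it is $z$, or $z'$, or an end of an edge not in $E_{a'}$. It therefore lies in $B_{a'}$. By induction the run is a winner at $a'$, and so it is a piece at $a$. This proves the claim. At the root, $x^*$ wins the contest from $u$ to $v$. □

### 4.4 Analysis under Limited Adaptivity

It may be costly to alternate often between generating tests and running them. An *$r$-batch algorithm* divides its rounds in advance into $r$ consecutive batches. The paths in a batch may depend only on private randomness and on the observations of earlier batches. GAMETIME is a one-batch algorithm.

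Our first batch estimates all path lengths, up to a common offset, with error $O(\sqrt b\,\mu)$. This is the accuracy of an optimal design. The next lemma achieves it in polynomial time, by a potential argument of the kind used by Khachiyan [1996].

**LEMMA 4.6.** *Let $0<\eta\le2M$ and $T=\lceil8mM^2\eta^{-2}(m+\ln(2/\delta))\rceil$. There is a polynomial-time procedure that uses one batch of $T$ tests and returns edge weights $\hat w$ with the following property. With probability at least $1-\delta$, for all $x,y\in\mathcal P$,*

$$\bigl|(\hat w-\bar w)^{\mathsf T}(x-y)\bigr|\le2\mu\sqrt{2m}+2\eta,$$

*where $\bar w$ is the average of $w_t$ over the batch.*

PROOF. We first find a positive vector $f$ in the convex hull of $\mathcal P$ such that

$$\sum_{e\in x}1/f_e\le2m\quad\text{for all }x\in\mathcal P. \tag{2}$$

Start with the average of $m$ paths that cover all edges. While some $x$ violates (2), which a longest-path computation detects, replace $f$ by $(f+\alpha x)/(1+\alpha)$ with $\alpha=1/(2m)$. This increases $\sum_e\ln f_e$ by

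$$\sum_{e\in x}\ln(1+\alpha/f_e)-m\ln(1+\alpha)\ge\ln2-\tfrac12>\tfrac16 .$$

The sum starts at $-m\ln m$ or above and is never positive. So there are at most $6m\ln m$ steps.

For $z\ne v$, let $f_z$ be the sum of $f_e$ over the edges leaving $z$. Draw a random path $Y$ by letting each $z$ independently choose an outgoing edge $e$ with probability $f_e/f_z$, and following these choices from $u$. Since $f$ is a unit flow, $\Pr(e\in Y)=f_e$ and $\Pr(z\in Y)=f_z$. Test independent copies $x_t$ of $Y$. For an edge $e$ from $z$ to $z'$, set

$$g_e(Y)=\frac{\mathbf 1[e\in Y]}{f_e}-\frac{\mathbf 1[z\in Y]}{f_z},\qquad \hat w(e)=\frac1T\sum_t\ell_t\,g_e(x_t).$$

Fix a path $x$ and put $g_x=\sum_{e\in x}g_e$. For any weights $w$, let $R(z)$ be the expected weight of the random segment from $z$ to $v$. The part of $Y$ before $z$ is independent of the choice at $z$, so

$$\mathbb E[w(Y)g_e(Y)]=\mathbb E[w(Y)\mid e\in Y]-\mathbb E[w(Y)\mid z\in Y]=w(e)+R(z')-R(z).$$

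Summing along $x$ gives $\mathbb E[w(Y)g_x(Y)]=w(x)-R(u)=w^{\mathsf T}(x-f)$.

Now reveal the choices of the vertices in topological order. The variable $g_e$ has mean zero given the choices before $z$, and it is determined once $z$ has chosen. The terms of $g_x$ are therefore uncorrelated. Also $\mathbb Eg_e^2=1/f_e-1/f_z$ and $|g_e|\le1/f_e$. By (2), $\mathbb Eg_x^2\le2m$ and $|g_x|\le2m$.

For $X_t=\ell_tg_x(x_t)$, condition (1) and the Cauchy–Schwarz inequality give

$$\bigl|\mathbb E_tX_t-w_t^{\mathsf T}(x-f)\bigr|\le\mu\,\mathbb E|g_x|\le\mu\sqrt{2m}.$$

Apply Lemma A.1 with $c=2mM$ and $s=2mM^2$, and take a union bound over at most $2^m$ paths. With probability at least $1-\delta$, every path $x$ satisfies $|\hat w(x)-\bar w^{\mathsf T}(x-f)|\le\mu\sqrt{2m}+\eta$. Applying this to $x$ and $y$ proves the lemma. □

These estimates may be too coarse to identify $x^*$. They do show that $x^*$ is a concatenation of few segments from a known list, and each further batch reduces the number of segments needed.

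**Theorem 4.7.** *Let $r\ge1$ and $\kappa=\lceil b^{1/(2r)}\rceil$. Suppose Assumption 3.1 holds with $\rho\ge8\kappa\mu$. Then an $r$-batch algorithm finds $x^*$ with probability at least $1-\delta$ using $O(r\kappa^2b^2M^2\rho^{-2}\ln(rb/\delta))$ tests. Its running time is polynomial in the size of $G$ and the number of tests.*

PROOF. After batch $j$, we construct a set $\mathcal D_j$ of at most $10b^2$ segments. Except with probability $j\delta/r$, it will satisfy:

$$x^*\text{ is a concatenation of at most }\kappa^{r-j}\text{ members of }\mathcal D_j. \tag{3}$$

Note that $\rho<2M$, since $\rho-2\mu<M$ and $\mu\le\rho/8$.

*The first batch.* Apply Lemma 4.6 with $\eta=\rho/8$ and failure probability $\delta/r$. Since $\sqrt{2m}\le3\sqrt b\le3\kappa^r$, its error bound is at most

$$6\kappa^r\mu+\rho/4\le\kappa^{r-1}\rho .$$

Whenever $z'$ is reachable from $z$, fix a segment $\Gamma(z,z')$ from $z$ to $z'$ of greatest $\hat w$-weight. It is empty if $z=z'$. Let $\mathcal D_1$ consist of the nonempty segments $\Gamma(z,z')$ and all segments $\Gamma(z,z')e$ with $e$ leaving $z'$. Then $|\mathcal D_1|\le n^2+nm\le10b^2$.

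To check (3), put $z_0=u$. Let $z_i$ be the first vertex of $x^*$ after $z_{i-1}$ with $x^*[z_{i-1},z_i]\ne\Gamma(z_{i-1},z_i)$, and stop at $z_q$ when there is no further such vertex. By minimality, each $x^*[z_{i-1},z_i]$ lies in $\mathcal D_1$. The remainder $x^*[z_q,v]$ equals $\Gamma(z_q,v)$. So at most $q+1$ members of $\mathcal D_1$ make up $x^*$.

If $q\ge1$, replace each $x^*[z_{i-1},z_i]$ by $\Gamma(z_{i-1},z_i)$. The resulting path $y$ has $\hat w(y)\ge\hat w(x^*)$. Lemmas 4.1 and 4.6 then give

$$q\rho<\bar w(x^*)-\bar w(y)\le\kappa^{r-1}\rho .$$

Hence $q+1\le\kappa^{r-1}$, which also holds if $q=0$.

*A later batch $j$.* Write $\mathcal D=\mathcal D_{j-1}$, and now let $\bar w$ be the average weights of batch $j$. For each vertex $z$, fix any segments $P_z$ from $u$ to $z$ and $Q_z$ from $z$ to $v$.

In each round, pick a uniform $\sigma_t\in\mathcal D$, say from $z$ to $z'$, and an independent uniform sign $\epsilon_t$. Test $P_z\sigma_tQ_{z'}$ if $\epsilon_t=1$, and $P_zQ_z$ otherwise. After $T$ rounds, set

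$$\phi(\sigma)=\frac1T\sum_t2|\mathcal D|\,\epsilon_t\ell_t\,\mathbf 1[\sigma_t=\sigma].$$

For $\sigma$ from $z$ to $z'$, the $t$th summand has conditional mean within $2\mu$ of $w_t(\sigma)+w_t(Q_{z'})-w_t(Q_z)$. It satisfies the hypotheses of Lemma A.1 with $c=2|\mathcal D|M$ and $s=4|\mathcal D|M^2$. Take

$$\eta=\rho/(4\kappa),\qquad T=\lceil160\,b^2M^2\eta^{-2}\ln(20rb^2/\delta)\rceil .$$

Except with probability $\delta/r$, every $\sigma\in\mathcal D$ satisfies

$$\bigl|\phi(\sigma)-\bar w(\sigma)-\bar w(Q_{z'})+\bar w(Q_z)\bigr|\le2\mu+\eta\le\frac{\rho}{2\kappa}. \tag{4}$$

For each pair of vertices joined by a concatenation of between one and $\kappa$ members of $\mathcal D$, put into $\mathcal D_j$ one such concatenation of greatest total $\phi$. Dynamic programming finds it, and $|\mathcal D_j|\le n^2$.

Along a concatenation, the terms $\bar w(Q_z)$ in (4) telescope to a quantity that depends only on the endpoints, and the errors sum to at most $\rho/2$. By Lemma 4.1, a concatenation that forms a segment of $x^*$ therefore beats every one that forms a different segment with the same endpoints. So any $\kappa$ or fewer consecutive members in the decomposition of $x^*$ together form a member of $\mathcal D_j$. This proves (3) for $j$.

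For $j=r$, the algorithm outputs the segment selected for the pair $(u,v)$, which is $x^*$. When $r=1$ this segment is $\Gamma(u,v)$, and it equals $x^*$ because $q=0$. Adding the batch lengths gives the stated number of tests. □

In particular, $\lceil\frac12\log_2b\rceil$ batches suffice whenever $\rho\ge16\mu$.

## 5. LOWER BOUNDS

We describe each environment by its weights and its observed lengths. Placing the difference $\ell_t-w_t(x_t)$ on the first edge of $x_t$ gives a perturbation vector with $\|\pi_t\|_1\le M$. The environments thus belong to the model of Seshia and Rakhlin.

### 5.1 The Margin and the Number of Tests

**Theorem 5.1.** *Let $G$ be any graph with $b\ge2$, and let $H$ be the largest number of edges on a path. Let $M>4H\rho$ and $0<\delta<1/4$. Suppose an algorithm makes at most $\tau$ tests and outputs $x^*$ with probability at least $1-\delta$ in every environment satisfying (1) and Assumption 3.1. Then $\rho>2\mu$ and*

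$$\tau\ge\frac{3(W-1)M^2}{32(\rho-2\mu)^2}\,\ln\frac1{4\delta}.$$

PROOF. Order the edges by reachability. Every chain extends to a path, so Dilworth's theorem gives edges $e_1,\dots,e_W$, no two of which lie on a common path. Fix a spanning tree directed away from $u$ and one directed toward $v$. Let $y_i$ follow the first tree to $e_i$, take $e_i$, and follow the second tree to $v$. Let $F$ be the set of all edges of $y_1,\dots,y_W$.

We claim that $y_i$ is the only path within $F$ that contains $e_i$. Let $U$ be the set of vertices from which the tail of some $e_j$ is reachable. No edge enters $U$, and every $e_j$ leaves it. So the edges of $F$ inside $U$ belong to the first tree, and those outside $U$ belong to the second. A path through $e_i$ stays inside $U$ before $e_i$ and outside $U$ afterward. The claim follows.

Choose $\rho'$ with $\rho<\rho'\le M/(4H)$. Let $\lambda(z)$ be the largest number of edges on a segment from $u$ to $z$. For an edge $e$ from $z$ to $z'$, define

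$$w^0(e)=\frac M{2H}\bigl(\lambda(z')-\lambda(z)\bigr)-\rho'\,\mathbf 1[e\notin F]\ \ge 0 .$$

Every path has $w^0(x)=M/2-\rho'|x\setminus F|\in[M/4,M/2]$. Obtain $w^i$ from $w^0$ by adding $\rho'$ to the weight of $e_i$. Then $w^i(y_i)=M/2+\rho'$, and by the claim every other path has weight at most $M/2$. So the constant weights $w^i$ satisfy Assumption 3.1 with $x^*=y_i$.

Put $\nu=\min(\mu,\rho/2)$ and $\gamma'=\rho'-2\nu>0$. In environment $i$, a test of $x$ returns a fresh random value in $\{0,M\}$ with mean

$$w^0(x)+\nu+\gamma'\,\mathbf 1[e_i\in x].$$

This mean equals $w^i(x)\pm\nu$, so (1) holds. Let $\mathbb P_i$ be the law of the interaction in environment $i$, and let $\mathbb P_0$ be its law when the mean is $w^0(x)+\nu$ instead. All these means lie in $[M/4,3M/4]$.

Under $\mathbb P_0$, at most one $y_i$ is output with probability above $1/2$. Also, each test contains at most one $e_i$. So there is an index $i$ such that $y_i$ is output with probability at most $1/2$ and the expected number of tests containing $e_i$ is at most $\tau/(W-1)$.

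The Bernoulli relative entropy satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Data processing, applied to the event that the output is not $y_i$, and the chain rule give

$$\frac12\ln\frac1{4\delta}\le\mathrm{kl}\bigl(\tfrac12,\delta\bigr)\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac\tau{W-1}\cdot\frac{16\gamma'^2}{3M^2}.$$

As $\rho'$ decreases to $\rho$, the number $\gamma'$ tends to $\max(\rho-2\mu,0)$. Both conclusions follow. □

For $b$ parallel edges we have $W=b$. So the test count of Theorem 4.3 is optimal in the worst case, up to a constant factor, whenever $\delta\le\min(1/b,1/8)$. Theorem 4.5 matches the lower bound up to logarithmic factors on every graph of bounded treewidth.

### 5.2 The Number of Batches

**Theorem 5.2.** *For all integers $r\ge1$ and $L\ge2$, there is a series-parallel graph with $b\le(2L)^{2r}$ and the following property. Let $M\ge4L^r\rho$. Suppose an $r$-batch algorithm makes $\tau$ tests and outputs $x^*$ with probability at least $2/3$ in every environment satisfying (1) and Assumption 3.1. Then*

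$$\rho\ge\frac{L\mu}{\ln(17\tau)} .$$

PROOF. *The graph.* A *$0$-block* is an edge. An *$i$-block* consists of $L$ groups in series, where each group is $2L$ parallel $(i-1)$-blocks. The graph is a single group of two parallel $r$-blocks. It has $b\le m=2(2L^2)^r\le(2L)^{2r}$. Every path traverses exactly $L^{r-i}$ of the $i$-blocks and uses $L^i$ edges in each.

In every group, mark one block independently and uniformly at random. Let $\Theta_i$ denote the marks on $i$-blocks. Let $x^*$ be the unique path that traverses only marked blocks.

*The environment.* Fix $\rho'\in(\rho,2\rho]$. Let $a_j(x)$ be the total number of marked $i$-blocks with $i<j$ that $x$ traverses. This is a linear function of $x$, in which each such block contributes $L^{-i}$ to each of its edges. Throughout batch $j$, the weights are

$$w^{(j)}(x)=\rho'a_j(x)+\beta_j(x),\qquad\text{where }\ \beta_j(x)=\rho'L^{-j}\,|x\cap x^*|$$

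and $|x\cap x^*|$ counts common edges. A test of $x$ returns $w^{(j)}(x)-\min\{\mu,\beta_j(x)\}$. Since $w^{(j)}(x)\le\rho'\sum_{i=0}^{j}L^{r-i}\le2\rho'L^r\le M$, condition (1) holds.

To check the margin, let $x\ne x^*$. Both $a_j$ and $\beta_j$ are maximized at $x^*$. If $x$ traverses an unmarked $i$-block with $i<j$, then $a_j(x)\le a_j(x^*)-1$. Otherwise $x$ agrees with $x^*$ inside every $j$-block that both traverse. It must then miss a whole $j$-block of $x^*$, so $\beta_j(x)\le\beta_j(x^*)-\rho'$. In both cases $x$ loses at least $\rho'>\rho$, and Assumption 3.1 holds.

*An idealized run.* Fix the algorithm's private randomness. Suppose each test $x$ in batch $j$ were answered by $\rho'a_j(x)$. These answers depend only on $\Theta_0,\dots,\Theta_{j-1}$. The tests of batch $j$ are then functions of $\Theta_0,\dots,\Theta_{j-2}$, and the output is independent of $\Theta_r$. So the output equals $x^*$ with probability at most $1/2$. The actual run coincides with the idealized one unless some idealized test $x$, in some batch $j$, has $\beta_j(x)>\mu$.

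Condition on $\Theta_0,\dots,\Theta_{j-2}$, and consider one idealized test $x$ of batch $j$. Let $Z_i$ be the number of $i$-blocks traversed by both $x$ and $x^*$. Then $Z_r\le1$. For $j\le i\le r$, given also $\Theta_i,\dots,\Theta_r$, the variable $Z_{i-1}$ is binomial with $LZ_i$ trials and success probability $1/(2L)$. Therefore

$$\mathbb E\bigl[\mathrm e^{Z_{i-1}}\mid\Theta_i,\dots,\Theta_r\bigr]=\Bigl(1+\frac{\mathrm e-1}{2L}\Bigr)^{LZ_i}\le\mathrm e^{Z_i},$$

and so $\mathbb E\,\mathrm e^{Z_{j-1}}\le\mathrm e$. Since $|x\cap x^*|\le L^{j-1}Z_{j-1}$, Markov's inequality gives

$$\Pr(\beta_j(x)>\mu)\le\Pr(Z_{j-1}>L\mu/\rho')\le\exp(1-L\mu/\rho').$$

Take a union bound over the tests and average over the private randomness. This yields

$$\tfrac23\le\tfrac12+\tau\exp(1-L\mu/\rho').$$

Hence $L\mu/\rho'\le\ln(6\mathrm e\tau)\le\ln(17\tau)$. Letting $\rho'$ decrease to $\rho$ completes the proof. □

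Consider now graphs with at most $b$ basis paths, where $b\ge16^r$. Take $L=\lfloor b^{1/(2r)}/2\rfloor$ and $M=4L^r\rho\le4\sqrt b\,\rho$. An $r$-batch algorithm whose test count is polynomial in $b$ and $M/\rho$ then needs $\rho=\Omega(b^{1/(2r)}\mu/\ln b)$. So the margin of Theorem 4.7 is optimal up to a factor $O(\ln b)$. In particular, a margin of $O(\mu)$ requires $\Omega(\ln b/\ln\ln b)$ batches.

## 6. CONCLUSIONS

In the weight-perturbation game, the longest path can be found efficiently as soon as its margin exceeds twice the mean perturbation, and no smaller threshold is possible. A margin that grows with the program is the cost of fixing tests in advance. With $r$ batches, that cost is $b^{1/(2r)}$ up to a logarithmic factor.

Several gaps remain. For constant $\delta$, our worst-case bounds on the number of tests differ by a factor of $\ln b$. On an individual graph of large treewidth, we place the leading factor only between $W$ and $b$. For $r\ge2$, Theorem 5.2 uses weights that change between batches, so fixed weights might allow a better trade-off. Finally, applying these algorithms to real code will require a treatment of infeasible paths and an experimental evaluation, neither of which is attempted here.

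## A. A BERNSTEIN-TYPE INEQUALITY

The following standard martingale bound takes the second moment into account. We include its proof to fix the constants.

**LEMMA A.1.** *Let $X_t$ be determined by the end of round $t$, with $|X_t|\le c$ and $\mathbb E_tX_t^2\le s$. For $0<\eta\le2s/c$,*

$$\Pr\Bigl(\frac1T\sum_{t=1}^T(X_t-\mathbb E_tX_t)\ge\eta\Bigr)\le\exp\Bigl(-\frac{T\eta^2}{4s}\Bigr).$$

*The same bound holds with $-X_t$ in place of $X_t$.*

PROOF. Let $\theta=\eta/(2s)\le1/c$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E_t\exp(\theta X_t)\le1+\theta\,\mathbb E_tX_t+\theta^2s\le\exp(\theta\,\mathbb E_tX_t+\theta^2s).$$

Iterating gives $\mathbb E\exp\bigl(\theta\sum_t(X_t-\mathbb E_tX_t)\bigr)\le\exp(T\theta^2s)$. By Markov's inequality, the probability in question is at most $\exp(T\theta^2s-T\theta\eta)=\exp(-T\eta^2/(4s))$. The variables $-X_t$ satisfy the same hypotheses. □
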